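# ONE CHART, BOTH BOUNDS: A SHORT PROOF THAT THE CROSS-HESSIAN MEASURES THE INTERFACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When one block of a function's inputs meets the other only through a summary, mixed second derivatives count the numbers that summary needs. Anonymous (2027) proves this for analytic functions under a constant-rank hypothesis, by a level-set argument for the lower bound and the Frobenius theorem for the upper bound. We obtain both bounds from one change of coordinates. Once a candidate summary is made part of a coordinate system, it is sufficient exactly when a mixed partial derivative vanishes. One direction of this equivalence gives the lower bound. The other, applied to first derivatives of the function, gives a summary that attains it. The proof keeps every conclusion of the theorem and adds no hypothesis. Beyond elementary calculus, it uses only the inverse function theorem and, for the almost-sure clause, the identity theorem.

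## 1 INTRODUCTION

A first derivative often displays the summary that a formula hides. Differentiating the center of mass $(m_1r_1+m_2y)/(m_1+m_2)$ in the position $y$ leaves the ratio $m_2/(m_1+m_2)$. Differentiating the Gaussian log-likelihood $-\frac12\sum_i(x_i-y)^2$ at $y=0$ leaves the sum $\sum_i x_i$. In each case the derivative discards the terms that do not involve $y$ and returns the quantity through which the other inputs interact with it.

Anonymous (2027), henceforth the source paper, calls such a quantity an *interface*. Its main result, Theorem 2.4 there, says that the least dimension of an analytic interface is almost surely the rank of a stack of cross-Hessians. The proof bounds the dimension from below by differentiating along curves in a level set. To attain the bound, it rewrites the span of the mixed derivatives as a span of gradients of payoff differences, shows that the orthogonal distribution is analytic and involutive, and integrates it. A second proof, Proposition A.2 there, dispenses with Frobenius but keeps both the level-set argument and the rewriting of the span.

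Neither step is needed. A function $G(z,y)$ on a product of connected open sets is a function of $z$ plus a function of $y$ exactly when $\partial_z\partial_yG=0$. Both bounds follow from this fact, with the value of the interface carried along as a parameter. Section 2 states the results, Section 3 draws two consequences, and Section 4 credits the classical ingredients. The whole proof of the main theorem is Appendix A.1.

## 2 IDENTIFICATION IN ONE CHART

We keep the setting of the source paper. The objective is

$$f(x,y)=g(x)+h(\phi(x),y), \tag{1}$$

where $g$ is arbitrary and the map $\phi$, from an open subset of $\mathbb R^n$ to $\mathbb R^k$, is differentiable at a base point $x_0$. Put $\phi_0=\phi(x_0)$ and $J=D\phi(x_0)$. We also write $\phi$ for a point of $\mathbb R^k$. Throughout, $N\subseteq\mathbb R^k$ is an open neighborhood of $\phi_0$, the set $V\subseteq\mathbb R^p$ of *probes* is nonempty, open and connected, and $h\in C^2(N\times V)$. Define

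$$c_b(\phi,y)=\nabla_\phi\,\partial_{y_b}h(\phi,y),\qquad L(\phi)=\operatorname{span}\{c_b(\phi,y):y\in V,\ 1\le b\le p\},\qquad r=\dim L(\phi_0). \tag{2}$$

The *stacked cross-Hessian* $S(y_1,\dots,y_m)$ has one row for each pair $(i,b)$, namely

$$\nabla_x\,\partial_{y_b}f(x_0,y_i)=J^\top c_b(\phi_0,y_i). \tag{3}$$

A map $\rho$ into $\mathbb R^s$ is an *interface on* a set $B\subseteq N$ if

$$h(\phi,y)=A(\phi)+H(\rho(\phi),y)\qquad\text{for all }(\phi,y)\in B\times V \tag{4}$$

for some functions $A$ and $H$, which need not even be continuous. It is an *interface at* $\phi_0$ if this holds on some neighborhood of $\phi_0$, and its *dimension* is $s$. It is a *submersion at* $\phi_0$ if $D\rho(\phi_0)$ has rank $s$. Analytic means real-analytic, $\mathbb R^0$ is a point, and an empty determinant equals 1.

The first result characterizes the submersions that are interfaces. It does not assume constant rank.

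**Proposition 2.1 (Row-space criterion).** *Let $\rho$ be a $C^1$ map that is a submersion at $\phi_0$. Then $\rho$ is an interface at $\phi_0$ if and only if*

$$L(\phi)\subseteq\operatorname{rowspace}D\rho(\phi) \tag{5}$$

*for all $\phi$ near $\phi_0$. In that case, if $h$ and $\rho$ are analytic, there are arbitrarily small open neighborhoods $B$ of $\phi_0$ on which $\rho$ is a submersion and (4) holds with $A$ analytic on $B$ and $H$ analytic on $\rho(B)\times V$.*

The second connects $r$ to the matrix that one computes. It is Theorem 2.2 of the source paper, which we reprove because the last clause of the main theorem depends on it.

**Proposition 2.2 (Random probes).** *Suppose $h$ is analytic, $\operatorname{rank}J=k$, and $m\ge r$. Then $\operatorname{rank}S=r$ outside a subset of $V^m$ of Lebesgue measure zero.*

The main theorem follows from these two by counting dimensions.

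**Theorem 2.3 (Exactness; Theorem 2.4 of Anonymous, 2027).** *Suppose $h$ is analytic and $\dim L(\phi)=r$ throughout a neighborhood $N_1\subseteq N$ of $\phi_0$.*

1. ***(Existence.)*** *There are a neighborhood $N_2\subseteq N_1$ of $\phi_0$, an analytic submersion $\rho:N_2\to\mathbb R^r$, and analytic functions $A$ on $N_2$ and $H$ on $\rho(N_2)\times V$ that satisfy (4) on $N_2\times V$.*
2. ***(Minimality.)*** *Every interface at $\phi_0$ that is an analytic, or merely $C^1$, submersion at $\phi_0$ has dimension at least $r$, however irregular its $A$ and $H$ are.*
3. ***(Measurement.)*** *If $\operatorname{rank}J=k$, $m\ge r$, and the law of $(y_1,\dots,y_m)$ on $V^m$ is absolutely continuous, then $\operatorname{rank}S=r$ with probability one.*

The interface is explicit. By (2), we can fix probes $\eta_1,\dots,\eta_r$ and indices $b_1,\dots,b_r$ for which the vectors $c_{b_i}(\phi_0,\eta_i)$ form a basis of $L(\phi_0)$. We take

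$$\rho_i(\phi)=\partial_{y_{b_i}}h(\phi,\eta_i),\qquad i=1,\dots,r. \tag{6}$$

The gradients of these functions lie in $L(\phi)$ by definition, so no second description of $L$ is required.

## 3 READING MORE FROM THE SAME CHART

The proof of Theorem 2.3 uses nothing from this section.

The discovery procedure of the source paper evaluates the *payoff differences* $u_y(\phi)=h(\phi,y)-h(\phi,y_*)$, for a fixed probe $y_*$. Their sufficiency, established in Corollary A.1.1 and Proposition A.2 there, is another instance of the criterion.

**Corollary 3.1 (Payoff differences).** *Suppose $\dim L=r$ near $\phi_0$, with $h$ only $C^2$. There are probes $y_1,\dots,y_r$ for which the gradients $\nabla u_{y_i}(\phi_0)$ are independent. For any such probes, $(u_{y_1},\dots,u_{y_r})$ is an interface at $\phi_0$.*

For a competing interface that is not a submersion, the source paper obtains only a weaker bound involving a tangent cone. With invariance of domain, the coordinates (6) give the full bound.

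**Corollary 3.2 (Continuous interfaces).** *Every continuous interface at $\phi_0$ has dimension at least $r$. This requires neither analyticity nor constant rank.*

## 4 RELATED WORK: EARLIER PROOFS AND POSITIONING

The nearest arguments are the two in the source paper. The second is stated for $C^2$ functions but carries over to analytic ones, and it is the simplest earlier proof of the full statement that we know. We share its completion of a submersion to a chart and its dimension count. The table shows the steps each proof takes to reach existence and minimality.

| Step | Source, Theorem 2.4 | Source, Proposition A.2 | Here |
|---|---|---|---|
| Separate lower bound, through an embedded level set and curves in it | yes | yes | no |
| $\nabla u_y\in L$, by differentiating under a path integral | yes | yes | no |
| $L\subseteq\operatorname{span}\{\nabla u_y\}$, by a limit of difference quotients | yes | yes | no |
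| Analyticity and involutivity of $L^\perp$ | yes | no | no |
| Construction of a chart | Frobenius | inverse function | inverse function |
| Dimension count, and constancy from a vanishing derivative | yes | yes | yes |

For Proposition 2.2 we follow the source paper's idea of exhibiting one nonzero analytic determinant. A Gram determinant saves the choice of columns. The argument that an analytic zero set is null is that of Mityagin (2015).

The ingredients are older still. When $h$ is a log-likelihood, (4) is the Fisher–Neyman factorization. Barankin & Katz (1959) determine the least local dimension of a smooth sufficient statistic from ranks of mixed derivatives, and they use scores at finitely many parameter values as the statistic. The choice (6) should be credited to them. Payoff differences correspond to the log-likelihood ratios of Dynkin (1951). Making functions into coordinates is the textbook proof of the functional dependence theorem, and Proposition 2.1 is a version with an offset of the separability test of Leontief (1947). What we contribute is the arrangement, in which one reversible computation gives both bounds and the analyticity of $A$ and $H$.

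Mixed-Hessian rank also bounds communication from below (Abelson, 1980; Luo & Tsitsiklis, 1993). Blanc et al. (2026, Lemma 4.2) prove such a bound for polynomials directly by the chain rule. That argument differentiates the outer function, so it does not give part 2 of Theorem 2.3, where $H$ is arbitrary. The injectivity argument behind Corollary 3.2 is a familiar device in lower bounds for message spaces (Mount & Reiter, 1974).

## 5 LIMITATIONS AND SCOPE

Like the original, Theorem 2.3 is local in $\phi$ and global in $y$. Constant rank remains necessary for existence, as the source paper's example $h=\phi^2y/2$ at $\phi_0=0$ shows. Continuity cannot be dropped from Corollary 3.2, because any injection of $N$ into $\mathbb R$ is an interface.

Two classical arguments remain in the proof, a chart construction and a null-set argument. The theorem contains the results that these arguments are normally used to prove. Taking $h=y^\top F(\phi)$ and differentiating (4) in $y$ shows that an analytic map $F$ of constant rank $r$ factors locally through $r$ functions, which is the functional dependence theorem. Taking $f=x\,a(y)^2$, with $a$ analytic and nonconstant, part 3 shows that the zeros of $a$ form a null set. Any proof must therefore establish or import both facts.

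## 6 CONCLUSION

In coordinates adapted to a candidate summary, the interface property and the row-space inclusion are the same equation, $\partial_z\partial_yG=0$. A submersive interface must therefore have enough gradients to span $L$, and under constant rank $r$ first derivatives of the objective have exactly enough.

## AI USE STATEMENT

A language model wrote this note. The descriptions of work published before 2000 are from memory, and the line-by-line comparison in Section 4 covers only the two proofs of the source paper.

## REPRODUCIBILITY STATEMENT

Appendix A states the standard theorems it uses and proves every numbered result. It assumes no result of the source paper.

## REFERENCES

Harold Abelson. Lower Bounds on Information Transfer in Distributed Computations. *Journal of the ACM*, 27(2):384–392, 1980.

Anonymous. The State Between Stages: Identifying Sufficient Statistics from Second Derivatives. Under review at ICLR, 2027.

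Edward W. Barankin and Melvin Katz, Jr. Sufficient Statistics of Minimal Dimension. *Sankhyā*, 21:217–246, 1959.

Manon Blanc, Prateek Dwivedi, Magnus Rahbek Dalgaard Hansen, Nutan Limaye, and Meena Mahajan. Tight Lower Bounds for Algebraic Communication and Applications. arXiv:2609.17082, 2026.

E. B. Dynkin. Necessary and Sufficient Statistics for a Family of Probability Distributions. *Uspekhi Matematicheskikh Nauk*, 6(1):68–90, 1951.

Allen Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

Steven G. Krantz and Harold R. Parks. *A Primer of Real Analytic Functions*. Birkhäuser, 2nd edition, 2002.

Wassily Leontief. A Note on the Interrelation of Subsets of Independent Variables of a Continuous Function with Continuous First Derivatives. *Bulletin of the American Mathematical Society*, 53:343–350, 1947.

Zhi-Quan Luo and John N. Tsitsiklis. On the Communication Complexity of Distributed Algebraic Computation. *Journal of the ACM*, 40(5):1019–1047, 1993.

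Boris S. Mityagin. The Zero Set of a Real Analytic Function. arXiv:1512.07276, 2015.

Kenneth Mount and Stanley Reiter. The Informational Size of Message Spaces. *Journal of Economic Theory*, 8(2):161–192, 1974.

## A PROOFS FOR IDENTIFICATION IN ONE CHART

We use two standard theorems (see Krantz & Parks, 2002, for the analytic statements).

- **Inverse function theorem.** A $C^1$ map between open subsets of $\mathbb R^k$ whose Jacobian is invertible at a point has a $C^1$ inverse near that point. The inverse is analytic if the map is.
- **Identity theorem.** An analytic function on a connected open set is identically zero if it vanishes at one point together with all its derivatives.

### A.1 Proofs of the Main Results

*Proof of Proposition 2.1.* Append to $w=\rho(\phi)\in\mathbb R^s$ a list $z$ of $k-s$ components of $\phi-\phi_0$, chosen so that $\phi\mapsto(w,z)$ has invertible Jacobian at $\phi_0$. Let $\phi=\Psi(w,z)$ be the local inverse, and put

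$$G(w,z,y)=h(\Psi(w,z),y).$$

Let $B=\Psi(P\times Q)$, where $P$ and $Q$ are small open balls about $\rho(\phi_0)$ and $0$. These sets $B$ are arbitrarily small neighborhoods of $\phi_0$ on which $\rho$ is a submersion, so it suffices to prove the equivalence on each of them.

Since $\rho(\Psi(w,z))=w$, the $k-s$ independent vectors $\partial_{z_j}\Psi$ form a basis of $\ker D\rho$. Inclusion (5) says that every $c_b$ is orthogonal to this kernel, and the chain rule gives $\partial_{z_j}\partial_{y_b}G=c_b^\top\partial_{z_j}\Psi$. Hence, with the statements about $G$ read on all of $P\times Q\times V$,

$$\begin{aligned}
\text{(5) holds on }B
&\iff \partial_z\partial_yG=0\\
&\iff \partial_yG(w,z,y)=\partial_yG(w,0,y) &&(Q\text{ is connected})\\
&\iff G(w,z,y)-G(w,0,y)\text{ is independent of }y &&(V\text{ is connected})\\
&\iff \rho\text{ is an interface on }B.
\end{aligned}$$

To check the last step, note that (4) makes the difference equal to $A(\Psi(w,z))-A(\Psi(w,0))$, whatever $A$ and $H$ are. Conversely, if the difference is independent of $y$, then for any fixed $y_*\in V$ equation (4) holds with

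$$H(w,y)=G(w,0,y),\qquad A(\phi)=h(\phi,y_*)-H(\rho(\phi),y_*). \tag{7}$$

These functions are defined on $P\times V=\rho(B)\times V$ and on $B$, and they are analytic when $h$ and $\rho$ are. □

*Proof of Proposition 2.2.* By (3), the rows of $S$ lie in $J^\top L(\phi_0)$, so $\operatorname{rank}S\le r$. With $b_i$ and $\eta_i$ as in (6), let $T$ consist of the rows $(1,b_1),\dots,(r,b_r)$ of $S$. The function $\Delta=\det(TT^\top)$ is analytic on the connected set $V^m$, and $\operatorname{rank}S=r$ wherever $\Delta\ne0$. When $y_i=\eta_i$ for all $i\le r$, the rows of $T$ are the images of a basis under the injective map $J^\top$. Thus $\Delta$ is not identically zero.

By the identity theorem, at each zero of $\Delta$ some derivative of $\Delta$ is nonzero. Choosing one of least order places that point in the set $\{\partial^\alpha\Delta=0,\ \nabla\partial^\alpha\Delta\ne0\}$ for some multi-index $\alpha$. Each of these countably many sets is a smooth hypersurface, by the inverse function theorem, and so has measure zero. □

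*Proof of Theorem 2.3.* Take the analytic map $\rho$ of (6). The $r$ rows $c_{b_i}(\phi,\eta_i)$ of $D\rho(\phi)$ belong to $L(\phi)$. They are independent at $\phi_0$, hence near $\phi_0$, where they span $L(\phi)$ because $\dim L(\phi)=r$. So (5) holds, and Proposition 2.1 gives part 1.

For an interface of dimension $s$ as in part 2, Proposition 2.1 gives (5) at $\phi_0$, and therefore $r\le s$.

Part 3 is Proposition 2.2, since an absolutely continuous law gives null sets probability zero. □

### A.2 Proofs of the Consequences

Here $h$ is only $C^2$. The map $\rho$ of (6) is then $C^1$ and is a submersion at $\phi_0$. Let $\Psi$ be its chart, as in the proof of Proposition 2.1.

*Proof of Corollary 3.1.* The dimension count above gives $\operatorname{rowspace}D\rho=L$ near $\phi_0$, so (4) holds there with the $C^1$ function $H$ of (7). Thus $u_y=H(\rho,y)-H(\rho,y_*)$, and $\nabla u_y(\phi)\in L(\phi)$ for all $y$ and all $\phi$ near $\phi_0$.

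If a vector $v$ satisfies $v^\top\nabla u_y(\phi_0)=0$ for every $y$, differentiating in $y_b$ gives $v^\top c_b(\phi_0,y)=0$. Hence the gradients $\nabla u_y(\phi_0)$ span $L(\phi_0)$, and some $r$ of them are independent. Any such $r$ remain independent near $\phi_0$ and so span $L(\phi)$ there. Proposition 2.1 now applies to $(u_{y_1},\dots,u_{y_r})$. □

*Proof of Corollary 3.2.* Let $\tau$ be a continuous interface of dimension $s$ on a neighborhood of $\phi_0$. If $\tau(\phi)=\tau(\phi')$, then $h(\phi,y)-h(\phi',y)$ is constant in $y$, so $\rho(\phi)=\rho(\phi')$ by (6). Hence $w\mapsto\tau(\Psi(w,0))$ is a continuous injection of a small open ball in $\mathbb R^r$ into $\mathbb R^s$.

Invariance of domain states that a continuous injection of an open subset of $\mathbb R^r$ into $\mathbb R^r$ has open image (Hatcher, 2002, Theorem 2B.3). If $s<r$, padding our map with zeros would give such an injection with image in a proper subspace, which is impossible. Therefore $s\ge r$. □
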